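# Limits of Hypercomplex Polynomial Sketches and a Superlinear Lower Bound for Hurwitz's Problem over the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-to-Real (CtR) sketches approximate polynomial kernels by multiplying complex random projections. They benefit from the fact that complex multiplication preserves norms. We ask how much more can be gained from quaternions, octonions, matrices or any other multiplication rule, and measure the gain by the variance of the sketched squared norm. Zero variance amounts to a real bilinear map $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^D$ with $\|B(x,y)\|=\|x\|\|y\|$, and finding the least such $D$ is Hurwitz's problem from 1898. We obtain three results.

1. Every such map has $D\ge d^{6/5}/3$. To our knowledge, all earlier lower bounds for real coefficients were linear in $d$.
2. The bound is stable. For an absolute constant $c>0$ and $d\le D\le c\,d^{6/5}$, the squared norm of any real bilinear map on independent uniform unit vectors has relative variance at least $c\,(d/D)^{12}/D$.
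3. In the same range, this variance compounds with the degree $p$ in every tensor product sketch built from independent unbiased bilinear steps of dimension at most $D$. The same holds for polynomial kernels if the factors undergo independent uniformly random rotations.

When $D$ is proportional to $d$ and $d$ is large, octonions attain the optimal growth rate in $p$ within this class, up to a constant factor.

## 1. Introduction

The polynomial kernel $k(x,y)=(x^\top y)^p$ has the explicit feature map $x^{\otimes p}$, which has $d^p$ entries for $x\in\mathbb R^d$. Polynomial sketches replace it by $D$ random features that can be computed directly from $x$ (Kar & Karnick, 2012; Pham & Pagh, 2013; Ahle et al., 2020). They also apply to products $x_1\otimes\cdots\otimes x_p$ of different vectors, as in bilinear pooling (Fukui et al., 2016). A typical sketch projects each factor at random and then multiplies the projections.

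Wacker et al. (2022b) showed that the choice of multiplication matters. Their Complex-to-Real (CtR) sketch multiplies complex projections and returns real and imaginary parts. With Gaussian weights and $D$ real features, it lowers the variance of $\hat k(x,x)$ at a unit vector from $(3^p-1)/D$ to $2(2^p-1)/D$. This *diagonal* entry is the worst case for both estimators. They also observed that their structured sketch has no variance at all for $p=1$ when $d$ divides $D$. In that regime the projections lose nothing, and the error comes from the multiplication.

This suggests looking for a better multiplication. The identity $|zw|=|z||w|$ also holds for quaternions and octonions, and matrix or Clifford algebras offer many more candidates. A rule that preserved norms on $\mathbb R^d\times\mathbb R^d$ with $O(d)$ outputs would remove the diagonal error of a multiplication step altogether. Rank arguments do not exclude it, since the octonions achieve this with $d=D=8$.

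Such a rule is a solution of Hurwitz's problem. Hurwitz (1898) asked for the least $D$ that admits an identity

$$
(x_1^2+\dots+x_r^2)(y_1^2+\dots+y_s^2)=z_1^2+\dots+z_D^2 \tag{1}
$$

in which every $z_\ell$ is bilinear in $x$ and $y$. For real coefficients and $r=s=d$, we are not aware of any earlier result that rules out $D=2d$ for large $d$.

In this work, we prove that every real identity (1) has $D\ge (rs)^{3/5}/3$ (Section 4.2). The proof is analytic, and it also yields a variance lower bound for all real bilinear maps with $d\le D\le c\,d^{6/5}$ (Section 4.3). In Section 5, we show that this variance compounds with the degree in sketches built from independent unbiased steps. Section 4.1 gives quaternion and octonion sketches for comparison. They improve on complex multiplication by a constant factor, and for large $d$ and $D$ proportional to $d$, no multiplication rule can gain more than a constant factor.

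## 2. Related Work

**Polynomial sketches.** Kar & Karnick (2012) introduced products of random projections, and Pham & Pagh (2013) introduced TensorSketch. Complex weights were used by Choromanski et al. (2017) for the linear kernel, by Wacker et al. (2022a;b) for polynomial kernels, and by Sharma et al. (2026) for TensorSketch. Tree and tensor train sketches need a dimension that is only polynomial in $p$ (Ahle et al., 2020; Rakhshan & Rabusseau, 2020; Cazeaux et al., 2026). The lower bounds of Ahle et al. (2020) and Wacker et al. (2022a;b) concern fixed multiplication rules, namely element-wise products and convolution. Ours allow any bilinear rule.

**Hurwitz's problem.** Shapiro (2000) surveys the subject. Identity (1) with $r=s=D$ exists only in dimensions 1, 2, 4 and 8 (Hurwitz, 1898). The constructions of Radon (1922) and Hurwitz (1923) give $D=O(d^2/\log d)$ for $r=s=d$.

The real lower bounds that go back to Hopf (1941) and Stiefel (1941) are topological and reach $(2-o(1))d$; see Hrubeš et al. (2011). Arguments that use only the absence of zero divisors cannot go further, because polynomial multiplication has none and needs only $2d-1$ outputs.

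The closest earlier result is due to Hrubeš et al. (2013), who prove $D=\Omega(d^{6/5})$ for *integer* coefficients. Their proof uses the combinatorial description of integer identities, which has no counterpart for real coefficients. Theorem 4.2 obtains their exponent for all real identities.

With complex coefficients and no conjugation in (1), Hrubeš (2024) achieves $D=O(d^{1.62})$. In that setting, a lower bound $d^{1+\varepsilon}$ would imply exponential lower bounds for non-commutative circuits (Hrubeš et al., 2011). Our proof needs positivity and does not cover it. Complex *sketches* are covered, since their squared norm is a sum of real squares.

**Proof techniques.** We use the partial transpose (Peres, 1996) and realignment (Chen & Wu, 2003) from quantum information theory. Lemma A.1 is a standard bound on these operations; see Cariello (2022) for related inequalities. Testing several copies of a map on entangled inputs is familiar from Hayden & Winter (2008). The ingredient that we believe to be new is a pair of test vectors for three copies (Section A.2).

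## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semi-definite order. Complex, quaternion, octonion and matrix outputs are identified with their real coordinates, so $D$ always counts real features.

### 3.1. Sketches and Their Diagonal Variance

A *sketch* of degree $p$ is a random linear map $S:(\mathbb R^d)^{\otimes p}\to\mathbb R^D$ with $\mathbb E[S^\top S]=I$. It defines the features $\Phi(x)=Sx^{\otimes p}$ and the unbiased estimate $\hat k(x,y)=\Phi(x)^\top\Phi(y)$. Its *diagonal variance* is

$$
V(S):=\mathbb E\Big[\big(\|S(x_1\otimes\cdots\otimes x_p)\|^2-1\big)^2\Big], \tag{2}
$$

where the expectation is over $S$ and independent uniform unit vectors $x_1,\dots,x_p$.

A lower bound on $V(S)$ is also a lower bound on the worst-case variance over tensor products of unit vectors. If $S$ begins by applying independent uniformly random orthogonal matrices to the factors, then $V(S)=\mathbb V[\hat k(x,x)]$ for every unit vector $x$. Sketches with independent Gaussian weights have this property in distribution.

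### 3.2. Recursive Sketches

A *recursive sketch of width $D$* is given by a binary tree whose leaves hold $x_1,\dots,x_p$. Each internal node applies a random bilinear map $B$, with at most $D$ outputs, to the outputs of its two children. The maps are independent, and each is unbiased:

$$
\mathbb E\big[B(u,v)^\top B(u',v')\big]=(u^\top u')(v^\top v') \quad\text{for all } u,v,u',v'. \tag{3}
$$

The root returns the features. Projections of the leaves are absorbed into their parents.

The tree sketches of Ahle et al. (2020) are of this form. So are real and CtR product sketches, whose steps are $(z,x)\mapsto z\odot Wx$.

## 4. Variances of Bilinear Sketches

We first compute what the four normed division algebras achieve. We then bound what any bilinear map can achieve.

### 4.1. Hypercomplex-to-Real Sketches

Let $q\in\{1,2,4,8\}$, and identify $\mathbb R^q$ with the reals, complex numbers, quaternions or octonions. For $D=qm$, split $u,v\in\mathbb R^D$ into $m$ blocks of length $q$ and multiply blockwise:

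$$
B_q(u,v):=\sqrt m\,\big(u^{(1)}v^{(1)},\dots,u^{(m)}v^{(m)}\big)\in\mathbb R^D. \tag{4}
$$

The case $q=2$ is the CtR product. Alg. (1) applies this rule recursively. It uses orthogonal projections, so all of the error comes from the multiplication.

> **Algorithm 1** Hypercomplex-to-Real Sketch
>
> **Input:** $x_1,\dots,x_p\in\mathbb R^d$ (all equal to $x$ for the polynomial kernel)
>
> Choose $q\in\{1,2,4,8\}$ and a multiple $D\ge d$ of $q$.
>
> Pad the inputs with zeros to length $D$ and set $z_1=x_1$.
>
> For $i=2,\dots,p$: draw independent uniform orthogonal $D\times D$ matrices $O_i,O_i'$ and set $z_i=B_q(O_iz_{i-1},O_i'x_i)$.
>
> **Return:** $z_p\in\mathbb R^D$

**Proposition 4.1 (Hypercomplex advantage)** *Alg. (1) is a recursive sketch of width $D$ with*

$$
V(S)=(1+v_q)^{p-1}-1,\qquad v_q=\frac{4(D/q-1)}{(D+2)^2}.
$$

**Proof** See Section B.1. ∎

Each doubling of $q$ roughly halves $v_q$ when $D$ is large, as Table (1) shows.

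*Table 1. Diagonal variances for $p=2$.*

| Multiplication rule | Diagonal variance |
|---|---|
| Real | $4(D-1)/(D+2)^2$ |
| Complex | $2(D-2)/(D+2)^2$ |
| Quaternion | $(D-4)/(D+2)^2$ |
| Octonion | $\tfrac12(D-8)/(D+2)^2$ |
| Any rule, $D<d^{6/5}/3$ | positive |
| Any rule, $d\le D\le c\,d^{6/5}$ | at least $c\,(d/D)^{12}/D$ |

### 4.2. Zero Variance Requires Superlinear Dimension

The following theorem is our main result.

**Theorem 4.2 (Hurwitz lower bound)** *Let $B:\mathbb R^r\times\mathbb R^s\to\mathbb R^D$ be bilinear with $\|B(x,y)\|=\|x\|\|y\|$ for all $x,y$. Then*

$$
D\ge \tfrac13\,(rs)^{3/5}.
$$

*In particular, every sketch of degree $p\ge2$ with $V(S)=0$ has $D\ge d^{6/5}/3$.*

**Proof** See Section A.4. ∎

The idea is as follows. Let $G$ be the Gram matrix of the vectors $B(e_i,e_a)$, and let $G^\Gamma$ be its partial transpose. Norm preservation says that $G^\Gamma=2I-G$. If $D$ is small, then $G$ has large eigenvalues, so $G^\Gamma$ is close to $-G$. We use this sign change twice.

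1. For a real vector $u$ that factors in a suitable way, the quadratic form $u^\top G^{\otimes3}u$ does not change when $G$ is replaced by $G^\Gamma$. Three sign changes then cancel its leading term, so it is small.
2. We choose $u$ and a second vector $w$ so that $u^\top G^{\otimes3}w$ behaves like $\operatorname{tr}\big((G^\Gamma)^3\big)$, which is large and negative.

Since $G^{\otimes 3}$ is positive semi-definite, these two facts violate the Cauchy–Schwarz inequality unless $D$ is large.

### 4.3. A Variance Floor

A rule could fail to preserve norms exactly and still have negligible variance. The next theorem excludes this.

**Theorem 4.3 (Variance floor)** *There is an absolute constant $c>0$ with the following property. Let $d\le D\le c\,d^{6/5}$ and set*

$$
v_*:=\frac{c}{D}\Big(\frac dD\Big)^{12}.
$$

*For every bilinear $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^D$ and independent uniform unit vectors $x,y$,*

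$$
\mathbb E\|B(x,y)\|^4\ge(1+v_*)\big(\mathbb E\|B(x,y)\|^2\big)^2. \tag{5}
$$

*In particular, every sketch of degree $p\ge2$ with $D$ features has $V(S)\ge v_*$.*

**Proof** See Section A.5. ∎

For $D=d$ large, every algebra structure on $\mathbb R^d$ thus has relative variance at least $c/d$. Blockwise octonion multiplication achieves less than $1/(2d)$.

## 5. Recursive Sketches of Higher Degree

Theorem 4.3 concerns uniformly distributed inputs. The intermediate vectors of a recursive sketch need not be uniform, so the theorem does not apply to each node separately. We instead pair up the leaves and apply it once per pair.

**Theorem 5.1 (Growth in the degree)** *Let $d\le D\le c\,d^{6/5}$, with $c$ and $v_*$ as in Theorem 4.3. Every recursive sketch of width $D$ and degree $p$ satisfies*

$$
V(S)\ge(1+v_*)^{\lfloor p/2\rfloor}-1.
$$

**Proof** See Section B.2. ∎

**Corollary 5.2 (Optimal growth rate)** *Fix $C\ge1$. Let $d$ be sufficiently large in terms of $C$, and let $D$ be a multiple of 8 with $d\le D\le Cd$. For every $p\ge2$, the infimum of $V(S)$ over recursive sketches of width $D$ is*

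$$
\exp\big(\Theta(p/D)\big)-1,
$$

*where the implied constants depend only on $C$.*

**Proof** For large $d$ we have $Cd\le c\,d^{6/5}$, so Theorem 5.1 applies with $v_*\ge c\,C^{-12}/D$. Proposition 4.1 with $q=8$ gives the upper bound $\exp(p/(2D))-1$. ∎

## 6. Conclusion

We proved that a real bilinear map which preserves norms on $\mathbb R^d\times\mathbb R^d$ needs at least $d^{6/5}/3$ outputs. A stable version of this bound limits the approach behind CtR sketches. For large $d$ and width proportional to $d$, a better multiplication rule can improve the growth rate of the diagonal variance of a recursive sketch by only a constant factor.

The lower bounds are asymptotic, and we report no experiments. Theorem 4.2 exceeds $2d$ only for $d>6^5$, and our proof gives a very small constant $c$.

Several questions remain open. The answer to Hurwitz's problem over the reals lies between order $d^{6/5}$ and order $d^2/\log d$. We do not expect the exponent 12 in Theorem 4.3 to be sharp. Finally, for sketches that do not rotate their factors independently, our bounds concern general tensor products, and inputs of the form $x^{\otimes p}$ might have smaller variance.

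## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., and Zandieh, A. Oblivious sketching of high-degree polynomial kernels. In *SODA*, 2020.

Cariello, D. A triality pattern in entanglement theory. arXiv preprint, 2022.

Cazeaux, P., Dupuy, M.-S., and Figueroa Justiniano, R. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

Chen, K. and Wu, L.-A. A matrix realignment method for recognizing entanglement. *Quantum Information and Computation*, 3, 2003.

Choromanski, K., Rowland, M., and Weller, A. The unreasonable effectiveness of structured random orthogonal embeddings. In *NeurIPS*, 2017.

Fukui, A., Park, D. H., Yang, D., Rohrbach, A., Darrell, T., and Rohrbach, M. Multimodal compact bilinear pooling for visual question answering and visual grounding. In *EMNLP*, 2016.

Hayden, P. and Winter, A. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. *Communications in Mathematical Physics*, 284, 2008.

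Hopf, H. Ein topologischer Beitrag zur reellen Algebra. *Commentarii Mathematici Helvetici*, 13, 1941.

Hrubeš, P. A subquadratic upper bound on sum-of-squares composition formulas. In *CCC*, 2024.

Hrubeš, P., Wigderson, A., and Yehudayoff, A. Non-commutative circuits and the sum-of-squares problem. *Journal of the American Mathematical Society*, 24, 2011.

Hrubeš, P., Wigderson, A., and Yehudayoff, A. An asymptotic bound on the composition number of integer sums of squares formulas. *Canadian Mathematical Bulletin*, 56, 2013.

Hurwitz, A. Über die Composition der quadratischen Formen von beliebig vielen Variabeln. *Nachrichten der Gesellschaft der Wissenschaften zu Göttingen*, 1898.

Hurwitz, A. Über die Komposition der quadratischen Formen. *Mathematische Annalen*, 88, 1923.

Kar, P. and Karnick, H. Random feature maps for dot product kernels. In *AISTATS*, 2012.

Peres, A. Separability criterion for density matrices. *Physical Review Letters*, 77, 1996.

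Pham, N. and Pagh, R. Fast and scalable polynomial kernels via explicit feature maps. In *KDD*, 2013.

Radon, J. Lineare Scharen orthogonaler Matrizen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 1, 1922.

Rakhshan, B. and Rabusseau, G. Tensorized random projections. In *AISTATS*, 2020.

Shapiro, D. B. *Compositions of Quadratic Forms*. De Gruyter, 2000.

Sharma, A., Khan, M. A., Pratap, R., and Kang, K. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.

Stiefel, E. Über Richtungsfelder in den projektiven Räumen und einen Satz aus der reellen Algebra. *Commentarii Mathematici Helvetici*, 13, 1941.

Wacker, J., Kanagawa, M., and Filippone, M. Improved random features for dot product kernels. arXiv:2201.08712, 2022a.

Wacker, J., Ohana, R., and Filippone, M. Complex-to-real random features for polynomial kernels. arXiv:2202.02031, 2022b. Revised version in *AISTATS*, 2023.

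## A. Lower Bounds for Bilinear Maps

### A.1. The structure of the Gram matrix

All matrices are real. A matrix $M$ on $\mathbb R^r\otimes\mathbb R^s$ has entries $M(ia;jb)$, where $i,j\le r$ and $a,b\le s$. Its partial transpose, realignment and partial traces are

$$
M^\Gamma(ia;jb)=M(ib;ja),\qquad M^R(ij;ab)=M(ia;jb),
$$

$$
M_X(i;j)=\sum_aM(ia;ja),\qquad M_Y(a;b)=\sum_iM(ia;ib).
$$

The map $\Gamma$ is an involution and preserves the Frobenius inner product $\langle\cdot,\cdot\rangle$. If $M$ is symmetric, then $M^\Gamma$ is symmetric and has the same partial traces.

**Lemma A.1** *If $M\succeq0$, $M_X\preceq\alpha I$ and $M_Y\preceq\beta I$, then $\|M^R\|\le\sqrt{\alpha\beta}$ and $\|M^\Gamma\|\le\alpha$.*

**Proof** Write $M(ia;jb)=\sum_\ell K_\ell(i,a)K_\ell(j,b)$. Then $M_X=\sum_\ell K_\ell K_\ell^\top$ and $M_Y=\sum_\ell K_\ell^\top K_\ell$. For matrices $U,V$ of the appropriate sizes, Cauchy–Schwarz gives

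$$
\sum U(i,j)M^R(ij;ab)V(a,b)=\sum_\ell\langle U^\top K_\ell,\,K_\ell V^\top\rangle\le\sqrt{\alpha\beta}\,\|U\|_F\|V\|_F,
$$

$$
\sum U(i,a)M^\Gamma(ia;jb)V(j,b)=\sum_\ell\langle U^\top K_\ell,\,K_\ell^\top V\rangle\le\alpha\|U\|_F\|V\|_F. \qquad ∎
$$

For a bilinear map $B:\mathbb R^r\times\mathbb R^s\to\mathbb R^D$, define its Gram matrix $G$ and its defect $\Delta$ by

$$
G(ia;jb)=B(e_i,e_a)^\top B(e_j,e_b),\qquad G+G^\Gamma=2(I+\Delta). \tag{6}
$$

Then $G\succeq0$, $\operatorname{rank}G\le D$, and

$$
\|B(x,y)\|^2-\|x\|^2\|y\|^2=\sum\Delta(ia;jb)\,x_ix_jy_ay_b. \tag{7}
$$

The array $\Delta$ is symmetric in $i,j$ and, separately, in $a,b$. It is therefore determined by the polynomial in Eq. (7). In particular, $B$ preserves norms if and only if $\Delta=0$.

### A.2. Two test vectors

In this section and the next, assume $G\neq0$, $G_X\preceq\alpha I$ and $G_Y\preceq\beta I$. Set

$$
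\tau=\operatorname{tr}G,\qquad F=\|G\|_F^2,\qquad \lambda=F/\tau .
$$

Since $G$ has at most $D$ non-zero eigenvalues, $\lambda\ge\tau/D$.

Let $P$ be the orthogonal projector onto the eigenvectors of $G$ with eigenvalue at least $\lambda/2$. Then $P\preceq(2/\lambda)G$, so

$$
P_X\preceq(2\alpha/\lambda)I,\qquad P_Y\preceq(2\beta/\lambda)I. \tag{8}
$$

The other eigenvalues contribute at most $\lambda\tau/2=F/2$ to $F$. Hence, if $\lambda\ge4$,

$$
Q:=\operatorname{tr}\big(P(G-2I)^2\big)\quad\text{satisfies}\quad (1-4/\lambda)^2\,F/2\le Q\le F. \tag{9}
$$

We work in $(\mathbb R^r\otimes\mathbb R^s)^{\otimes4}$, with index pairs $(i_k,a_k)$ at positions $k=0,1,2,3$. Let

$$
W=I\otimes G\otimes G\otimes G\succeq0,
$$

where the identity acts at position 0. Define two vectors by their entries:

$$
u=P(i_1a_0;\,i_3a_2)\;P(i_0a_3;\,i_2a_1),\qquad
w=\delta_{a_0a_1}\,\delta_{i_1i_2}\,\delta_{a_2a_3}\,\delta_{i_3i_0}. \tag{10}
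$$

Both lower bounds will follow from the Cauchy–Schwarz inequality

$$
(u^\top Ww)^2\le(u^\top Wu)(w^\top Ww). \tag{11}
$$

**Lemma A.2** *With $M=(PG^\Gamma)^\Gamma$, we have $u^\top Ww=\operatorname{tr}(M^2G^\Gamma)$ and $w^\top Ww\le\alpha\beta\tau$.*

**Proof** Summing over all displayed indices,

$$
u^\top Ww=\sum P(i_1a_0;i_3a_2)\,P(i_0a_3;i_2a_1)\,G(i_1a_1;ja_0)\,G(i_2a_2;jb)\,G(i_3a_3;i_0b).
$$

The symmetry of $G$ allows us to rewrite its three factors as

$$
G^\Gamma(i_1a_0;ja_1),\qquad G^\Gamma(ja_2;i_2b),\qquad G^\Gamma(i_0a_3;i_3b).
$$

Since $P$ is symmetric, the sum over $(i_1,a_0)$ gives $(PG^\Gamma)(i_3a_2;ja_1)=M(i_3a_1;ja_2)$. The sum over $(i_0,a_3)$ gives $(PG^\Gamma)(i_2a_1;i_3b)=M(i_2b;i_3a_1)$. What remains is

$$
\sum M(i_2b;i_3a_1)\,M(i_3a_1;ja_2)\,G^\Gamma(ja_2;i_2b)=\operatorname{tr}(M^2G^\Gamma).
$$

For the second claim,

$$
w^\top Ww=\sum G(ja_0;j'a_0)\,G(jb;j'b')\,G(i_0b;i_0b')=\langle G,\,G_X\otimes G_Y\rangle\le\alpha\beta\tau. \qquad ∎
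$$

### A.3. Cancellation across three copies

For matrices $U_1,U_2,U_3$ on $\mathbb R^r\otimes\mathbb R^s$, write

$$
[U_1,U_2,U_3]:=u^\top(I\otimes U_1\otimes U_2\otimes U_3)\,u.
$$

The two factors of $u$ in Eq. (10) share no index. Therefore

$$
[U_1,U_2,U_3]=\sum\rho(i_1a_2i_3;\,j_1b_2j_3)\;\sigma(a_1i_2a_3;\,b_1j_2b_3)\prod_{k=1}^3U_k(i_ka_k;j_kb_k), \tag{12}
$$

where

$$
\rho(i_1a_2i_3;j_1b_2j_3)=\sum_{a_0}P(i_1a_0;i_3a_2)\,P(j_1a_0;j_3b_2),
$$

$$
\sigma(a_1i_2a_3;b_1j_2b_3)=\sum_{i_0}P(i_0a_3;i_2a_1)\,P(i_0b_3;j_2b_1).
$$

Both $\rho$ and $\sigma$ are symmetric positive semi-definite matrices on three positions.

**Lemma A.3 (Cancellation)** *With $H=I+\Delta$,*

$$
u^\top Wu=[H,G,G]-[G^\Gamma,H,G]+[G^\Gamma,G^\Gamma,H].
$$

**Proof** In Eq. (12), exchange $a_1\leftrightarrow b_1$, $i_2\leftrightarrow j_2$ and $a_3\leftrightarrow b_3$. This does not affect $\rho$, and it transposes the symmetric matrix $\sigma$. As $G$ is symmetric, each of its three copies becomes $G^\Gamma$. Thus $[G,G,G]=[G^\Gamma,G^\Gamma,G^\Gamma]$.

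Next, $2H=G+G^\Gamma$. Twice the right-hand side of the lemma therefore telescopes to

$$
[G,G,G]+[G^\Gamma,G^\Gamma,G^\Gamma]=2\,u^\top Wu. \qquad ∎
$$

The next lemma bounds these three terms. Part (b) is needed only for Theorem 4.3.

**Lemma A.4** *Let $\{k,l,m\}=\{1,2,3\}$.*

*(a) If $U_m=I$, then $\big|[U_1,U_2,U_3]\big|\le(4\alpha\beta/\lambda^2)\,\|U_k\|_F\|U_l\|_F$.*

*(b) If $\kappa\ge\max\{1,2\alpha/\lambda,2\beta/\lambda\}$, then $\big|[U_1,U_2,U_3]\big|\le\kappa^3\,\|U_k\|_F\|U_l\|_F\|U_m^R\|$.*

**Proof** Let $\rho_k$ and $\rho_{kl}$ denote the partial traces of $\rho$ that keep the indicated positions, and likewise for $\sigma$. From $P^2=P=P^\top$ we get

$$
(\rho_1,\rho_2,\rho_3)=(P_X,P_Y,P_X),\qquad(\sigma_1,\sigma_2,\sigma_3)=(P_Y,P_X,P_Y).
$$

By Eq. (8), $\|\rho_k\|\|\sigma_k\|\le4\alpha\beta/\lambda^2$ for every $k$.

(a) Setting $U_m=I$ in Eq. (12) traces out position $m$ of both $\rho$ and $\sigma$. The result is a bilinear form in the entries of $U_k$ and $U_l$. Up to a reordering of rows and columns, its matrix is $\rho_{kl}^R\otimes\sigma_{kl}^R$. By Lemma A.1, the operator norm of this matrix is at most

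$$
\big(\|\rho_k\|\|\rho_l\|\|\sigma_k\|\|\sigma_l\|\big)^{1/2}\le4\alpha\beta/\lambda^2.
$$

(b) Every two-position partial trace of $\rho$ or $\sigma$ has the form $CC^\top$. Here $C$ is one of $P$, $P^\Gamma$ and $P^R$, up to transposition and reordering. By Lemma A.1 and Eq. (8), these partial traces have norm at most $\kappa^2$.

Merge the row and column index at each position. Then $\rho$ and $\sigma$ become three-way arrays, and Eq. (12) reads

$$
\sum\rho(e_1,e_2,e_3)\,\sigma(f_1,f_2,f_3)\prod_{t=1}^3\tilde U_t(e_t,f_t),
$$

where $\tilde U_t$ is $U_t^R$ or its transpose. Flatten $\rho$ or $\sigma$ into a matrix with one position against the other two. This is the realignment for that bipartition, so by Lemma A.1 it has operator norm at most $(\kappa\cdot\kappa^2)^{1/2}$.

Contract $\rho$ with $\tilde U_k$ over $e_k$ to obtain an array $L(f_k,e_l,e_m)$. Contract $\sigma$ with $\tilde U_l$ over $f_l$ to obtain $L'(f_k,e_l,f_m)$. Then

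$$
\|L\|_F\le\kappa^{3/2}\|U_k\|_F,\qquad\|L'\|_F\le\kappa^{3/2}\|U_l\|_F.
$$

The full sum equals $\sum L(f_k,e_l,e_m)\,\tilde U_m(e_m,f_m)\,L'(f_k,e_l,f_m)$. Its absolute value is at most $\|\tilde U_m\|\,\|L\|_F\|L'\|_F$. ∎

### A.4. Zero variance: Proof of Theorem 4.2

Here $\Delta=0$, so $G^\Gamma=2I-G$. Taking partial traces gives $G_X=sI$ and $G_Y=rI$. We take $\alpha=s$ and $\beta=r$, so that $\alpha\beta=\tau=rs$.

Suppose that $D<\tau^{3/5}/3$. The maps $B(x,\cdot)$ and $B(\cdot,y)$ are injective for $x,y\neq0$, so $D\ge\max\{r,s\}\ge\tau^{1/2}$. This forces $\tau^{1/10}>3$, and hence

$$
\lambda\ge\tau/D>3\tau^{2/5}>243. \tag{13}
$$

**Upper bound.** We have $H=I$ and $\|G^\Gamma\|_F=\|G\|_F$. Lemmas A.3 and A.4(a), and then Lemma A.2, give

$$
u^\top Wu\le3\cdot\frac{4\tau}{\lambda^2}\cdot F=\frac{12\tau^2}{\lambda},\qquad w^\top Ww\le\tau^2 .
$$

**Lower bound.** The matrix $PG^\Gamma=P(2I-G)$ is symmetric, and so is its partial transpose $M$. Since $\Gamma$ preserves inner products,

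$$
\operatorname{tr}(M^2)=Q,\qquad\operatorname{tr}(MG)=\langle PG^\Gamma,G^\Gamma\rangle=Q.
$$

Cauchy–Schwarz for $MG^{1/2}$ and $G^{1/2}$ gives $\operatorname{tr}(M^2G)\ge Q^2/\tau$. By Lemma A.2,

$$
-u^\top Ww=\operatorname{tr}(M^2G)-2\operatorname{tr}(M^2)\ge Q\,(Q/\tau-2).
$$

Eq. (9) and $\lambda>243$ imply $Q\ge0.48\,\lambda\tau$ and $Q/\tau-2\ge0.47\,\lambda$. Thus $(u^\top Ww)^2\ge\lambda^4\tau^2/20$.

**Combining the bounds.** Eq. (11) now gives $\lambda^4\tau^2/20\le12\tau^4/\lambda$, that is, $\lambda^5\le240\,\tau^2$. Eq. (13) gives $\lambda^5>243\,\tau^2$, a contradiction.

For the last claim, let $V(S)=0$. By continuity, almost every realization of $S$ preserves the norm of every product of unit vectors. Fixing one realization and $x_3,\dots,x_p$ gives a norm-preserving bilinear map with $r=s=d$. ∎

### A.5. Small variance: Proof of Theorem 4.3

Eq. (5) is trivial for $B=0$. Otherwise, rescale so that $\mathbb E\|B(x,y)\|^2=1$, which means $\operatorname{tr}G=d^2$. Let

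$$
v=\mathbb E\big[(\|B(x,y)\|^2-1)^2\big].
$$

We must show $v\ge c\,d^{12}/D^{13}$. We take $c\le1/8$, so the hypothesis forces $d\ge2$. Since $D\ge d$, we may assume $v\le1/(8d)$.

**Step 1: the defect and the partial traces.** For a symmetric matrix $U$ and a uniform unit vector $x$,

$$
\mathbb E\big[(x^\top Ux)^2\big]=\frac{2\|U\|_F^2+(\operatorname{tr}U)^2}{d(d+2)}\ge\frac{\|U\|_F^2}{d^2}. \tag{14}
$$

Applying this to Eq. (7), first in $x$ and then in $y$, gives $\|\Delta\|_F^2\le vd^4$.

We also have $\mathbb E_y\|B(x,y)\|^2=x^\top G_Xx/d$. Jensen's inequality and Eq. (14) give $\|G_X/d-I\|_F^2\le vd^2$. Since $t\le2(t-1)^2$ for $t\ge2$, the eigenvalues of $G_X$ that exceed $2d$ sum to at most $2vd^3\le d^2/4$. The same holds for $G_Y$.

Restrict the two arguments of $B$ to the spans of the eigenvectors of $G_X$ and $G_Y$, respectively, with eigenvalues at most $2d$. This lowers the trace of $G$ by at most $d^2/2$. The new defect is a compression of the old one, by Eq. (7). From now on, all notation refers to the restricted map. With $\xi:=\|\Delta\|_F$, we have

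$$
\alpha=\beta=2d,\qquad d^2/2\le\tau\le d^2,\qquad\xi^2\le vd^4\le d^3/8.
$$

By Lemma A.1, $\|G^\Gamma\|\le2d$ and $\|G^R\|\le2d$. The matrix $(G^\Gamma)^R$ is $G^R$ with its columns permuted, so it obeys the same bound.

**Step 2: the range of $\lambda$.** Eq. (6) gives

$$
F=\langle G,\,2I+2\Delta-G^\Gamma\rangle\le2\tau+2\xi\sqrt F+2d\tau.
$$

Using $2\xi\sqrt F\le F/2+2\xi^2$ and $4\xi^2\le d\tau$, we get $F\le(4+5d)\tau$. Therefore

$$
\frac{d^{4/5}}{2c}\le\frac{d^2}{2D}\le\lambda\le9d. \tag{15}
$$

For a sufficiently small absolute constant $c$, it follows that

$$
\lambda\ge1024,\qquad243\,d^4/\lambda\le2^{-19}\lambda^4. \tag{16}
$$

Eq. (9) then gives $\lambda\tau/4\le Q\le F\le\lambda d^2$.

**Step 3: upper bound.** Expand $H=I+\Delta$ in Lemma A.3, and let $\kappa=9d/\lambda\ge1$. Apply Lemma A.4(a) to the three terms containing $I$. Apply Lemma A.4(b), with $U_k=\Delta$, to the other three. This gives

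$$
u^\top Wu\le3\kappa^2F+6d\,\kappa^3\xi\sqrt F\le\frac{243\,d^4}{\lambda}+\frac{4374\,d^5\,\xi}{\lambda^{5/2}}. \tag{17}
$$

**Step 4: lower bound.** In this step, assume $\xi\le10^{-4}\lambda^{3/2}$. Since $\lambda\le9d$ and $Q\ge\lambda d^2/8$, this implies $\xi\le\sqrt Q/4$. Write $M=M_0+M_1$, where

$$
M_0=\big(P(2I-G)\big)^\Gamma,\qquad M_1=2(P\Delta)^\Gamma.
$$

The matrix $M_0$ is symmetric, $\|M_0\|_F^2=Q$, and $\|M_1\|_F\le2\xi$. Since $0\preceq P(G-2I)\preceq G$, Lemma A.1 gives $\|M_0\|\le2d$. Moreover,

$$
\operatorname{tr}(M_0G)=\big\langle P(2I-G),\,2I-G+2\Delta\big\rangle\ge Q-2\xi\sqrt Q\ge Q/2.
$$

As in Section A.4, this gives $\operatorname{tr}(M_0^2G)\ge Q^2/(4\tau)$. Hence

$$
\operatorname{tr}(M_0^2G^\Gamma)=2Q-\operatorname{tr}(M_0^2G)+2\operatorname{tr}(M_0^2\Delta)\le2Q-\frac{Q^2}{4\tau}+4d\,\xi\sqrt Q .
$$

Replacing $M_0$ by $M$ changes the left-hand side by at most

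$$
\|G^\Gamma\|\big(2\|M_0\|_F\|M_1\|_F+\|M_1\|_F^2\big)\le10\,d\,\xi\sqrt Q.
$$

Lemma A.2 and $\lambda\ge1024$ now yield

$$
-u^\top Ww\ge\frac{Q^2}{4\tau}-2Q-14\,d\,\xi\sqrt Q
\ge\lambda^2d^2\Big(\frac1{128}-\frac2\lambda-\frac{14}{10^4}\Big)\ge\frac{\lambda^2d^2}{256}.
$$

Since $w^\top Ww\le4d^4$, Eq. (11) gives $u^\top Wu\ge2^{-18}\lambda^4$. Comparing with Eq. (16) and (17), we obtain

$$
\xi\ge c_1\,\lambda^{13/2}/d^5,\qquad c_1=2^{-19}/4374. \tag{18}
$$

**Step 5: conclusion.** If the assumption of Step 4 fails, Eq. (18) still holds, because $\lambda\le9d$ and $c_1\le10^{-4}\cdot9^{-5}$. In both cases, Eq. (15) gives

$$
v\ge\frac{\xi^2}{d^4}\ge c_1^2\,\frac{\lambda^{13}}{d^{14}}\ge2^{-13}c_1^2\,\frac{d^{12}}{D^{13}}.
$$

This proves Eq. (5) once $c\le2^{-13}c_1^2$.

For a sketch $S$, apply Eq. (5) conditionally on $S$ and $x_3,\dots,x_p$. The conditional mean of the squared norm has expectation 1. Jensen's inequality then gives $1+V(S)\ge1+v_*$. ∎

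## B. Variances of Recursive Sketches

### B.1. Hypercomplex case: Proof of Proposition 4.1

Multiplication in each of the four algebras preserves norms, so

$$
\|B_q(u,v)\|^2=m\sum_{\ell=1}^m\|u^{(\ell)}\|^2\|v^{(\ell)}\|^2.
$$

The Gram matrix of $B_q$ therefore has trace $m^2q^2=D^2$. A uniform orthogonal matrix $O$ satisfies $\mathbb E[O^\top UO]=(\operatorname{tr}U/D)I$ for every $U$. Averaging over two independent rotations thus turns the Gram matrix into the identity, which is Eq. (3).

For independent uniform unit vectors $u,v$, let $a_\ell=\|u^{(\ell)}\|^2$ and $b_\ell=\|v^{(\ell)}\|^2$. The vectors $a$ and $b$ are independent and Dirichlet distributed, with all parameters equal to $q/2$. Each has mean $\mathbf 1/m$ and covariance

$$
\Sigma=\frac{2}{m(D+2)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{m}\Big).
$$

The variable $Z=m\,a^\top b$ satisfies $Z-1=m(a-\mathbf 1/m)^\top(b-\mathbf 1/m)$. It has mean 1 and variance

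$$
m^2\operatorname{tr}(\Sigma^2)=\frac{4(m-1)}{(D+2)^2}=v_q.
$$

For unit inputs, each step of Alg. (1) multiplies the squared norm by an independent copy of $Z$. Hence $\mathbb E\|z_p\|^2=1$ and $\mathbb E\|z_p\|^4=(1+v_q)^{p-1}$. ∎

### B.2. General case: Proof of Theorem 5.1

Let the leaves hold independent uniform unit vectors. For a subtree $T$, let $z_T$ be its output and $|T|$ its number of leaves.

Every subtree with an odd number of leaves receives a *marked leaf*. A single leaf marks itself, and a larger subtree inherits the mark of its unique odd child. Define $Z_T=\|z_T\|^2$ if $|T|$ is even. If $|T|$ is odd, let $Z_T$ be the average of $\|z_T\|^2$ over the marked leaf. We prove by induction that

$$
\mathbb E[Z_T^2]\ge(1+v_*)^{\lfloor|T|/2\rfloor}. \tag{19}
$$

For a leaf, $Z_T=1$. Otherwise, let $T$ have children $L,R$ and root map $B$. Let $\bar Z$ be the average of $\|B(z_L,z_R)\|^2$ over the marked leaves of those children that are odd. By Eq. (3), averaging $\bar Z$ over $B$ gives $Z_LZ_R$. Jensen's inequality and the independence of the two children imply

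$$
\mathbb E[\bar Z^2]\ge\mathbb E[Z_L^2]\,\mathbb E[Z_R^2].
$$

There are two cases.

1. *At most one child is odd.* Then $Z_T=\bar Z$ and $\lfloor|T|/2\rfloor=\lfloor|L|/2\rfloor+\lfloor|R|/2\rfloor$, so Eq. (19) follows.
2. *Both children are odd.* Condition on everything except their two marked leaves. Then $z_T$ is a bilinear function of two independent uniform unit vectors in $\mathbb R^d$, with at most $D$ outputs. Eq. (5) gives $\mathbb E[Z_T^2]\ge(1+v_*)\,\mathbb E[\bar Z^2]$. Here $\lfloor|T|/2\rfloor=\lfloor|L|/2\rfloor+\lfloor|R|/2\rfloor+1$, so Eq. (19) follows again.

For the whole tree, Eq. (3) gives $\mathbb E\|z_T\|^2=1$, and Jensen's inequality gives $\mathbb E\|z_T\|^4\ge\mathbb E[Z_T^2]$. Hence $V(S)\ge(1+v_*)^{\lfloor p/2\rfloor}-1$. ∎
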